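# Unconditional Monotonic Policy Improvement in Entropy-regularized Value-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that entropy-regularized value iteration, with one Bellman backup per update, can improve the true value of its policy at every state and every update. The lower bound of Zhu and Matsubara (2020) assumes a nonnegative expected policy advantage, uses that advantage to set the interpolation coefficient, and is quadratic in it. We remove the assumption, fix the coefficient in advance, and obtain a linear bound. Only the initial policy is evaluated, and an error in that evaluation costs a geometrically vanishing term. Under strong KL regularization no interpolation is needed. For that case, explicit MDPs identify the critical KL weight exactly and, away from that weight, the admissible step size up to an absolute constant.

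## Introduction

A reinforcement learning (RL) agent that acts while it learns should not replace its policy by a worse one. Policy iteration has this property because it evaluates each policy completely. Value-based methods make a single backup between updates. Their estimate lags behind the policy, and performance can oscillate even when every backup is exact.

Zhu and Matsubara (2020) studied this problem for entropy-regularized methods. Their main theorem states that if a proposed policy has expected advantage $A\ge0$, a suitable mixture of it with the current policy gains an amount proportional to $A^2$. Three difficulties remain. The advantage can be negative. Computing it requires the value and state distribution of the current policy at every update. Finally, each mixture is compared with the previous unmixed policy, so the deployed policies need not improve on one another.

In this paper we resolve these difficulties for exact backups, which is also the setting of that theorem. We feed each mixture back into the iteration, with a constant coefficient $\zeta$ that depends only on the discount factor and the regularization weights. If the initial policy is evaluated exactly, then $A\ge0$ holds automatically and every update gains at least $\zeta A/2$, from every starting state. When the KL penalty is strong enough one may take $\zeta=1$. The result then concerns unmodified conservative value iteration (CVI). The reason is that regularization prevents policy updates from shrinking quickly, so the error left by past updates stays small relative to the present gain.

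We first review related work and preliminaries, then present the method and its guarantee. Examples showing the limits of the guarantee precede the discussion. The appendix contains the proofs.

## Related Work

Partial updates originate in conservative policy iteration (Kakade and Langford 2002). Their bounds were refined by Pirotta et al. (2013) and Metelli et al. (2021), and adapted to trust regions by Schulman et al. (2015), Achiam et al. (2017) and Li et al. (2025). The closest results to ours are those of Zhu and Matsubara (2020) and their extensions by Zhu, Kitamura and Matsubara (2021a,b). All of these certify an update once its true advantage is known. Vieillard, Pietquin and Geist (2020) combine repeated greedy mixtures with partial evaluation, and our scheme is a regularized version of that combination.

A second line of work studies regularized dynamic programming (Azar, Gómez and Kappen 2012; Kozuno, Uchibe and Doya 2019; Geist, Scherrer and Pietquin 2019). Regularized updates are monotone when every policy is evaluated exactly (Agarwal et al. 2021; Cen et al. 2022). For one-step evaluation, convergence rates are given by Liu, Li and Wei (2025), Jia and Lan (2026) and Chen et al. (2026). Liu, Li and Wei show that suitably initialized value *estimates* increase, and their Remark 3.1 notes that the true policy values need not. We know of no earlier result that makes the true values monotone for these iterations in every MDP.

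Our proof adapts three existing ideas. These are the total variance argument (Azar, Munos and Kappen 2013), the small-gain coupling of actor and critic errors (Olshevsky and Gharesifard 2022), and exponential weighting of the past, as in the theory of equations with small delay (Driver 1976).

## Preliminary

### Value-based Reinforcement Learning

Consider an MDP with measurable state space $\mathcal S$, finite action set $\mathcal A$, transition kernel $P$, expected rewards $|r(s,a)|\le1$ and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. We write $(Pv)(s,a)=\mathbb E[v(s')\mid s,a]$, $(\pi f)(s)=\sum_a\pi(a|s)f(s,a)$ and $P^\pi=\pi P$. Inequalities between functions are pointwise.

Let $\pi_0$ be the uniform policy and $\tau\ge0$ the entropy weight. The Bellman operator is
$$T^\pi v=\pi(r+\gamma Pv)-\tau\,\mathrm{KL}(\pi\|\pi_0).$$
The last term is the entropy bonus up to a constant. Let $V^\pi$ be the fixed point and $V^*=\sup_\pi V^\pi$. For a starting state $s_0$, the normalized return is $J(\pi)=(1-\gamma)V^\pi(s_0)$. It is the ordinary return when $\tau=0$. The normalized discounted state distribution $d^\pi$ satisfies, for bounded $v$,
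$$\mathbb E_{d^\pi}[v-\gamma P^\pi v]=(1-\gamma)v(s_0).\tag{1}$$

### Lower Bounds on Policy Improvement

Applying Eq. (1) to $V^\pi-v$ gives the performance difference identity.

**Lemma 1** (Kakade and Langford 2002). *For every policy $\pi$ and bounded $v$,*
$$J(\pi)-(1-\gamma)v(s_0)=\mathbb E_{d^\pi}[T^\pi v-v].$$

The expected advantage of $\pi'$ over $\pi$ is $A=\mathbb E_{d^\pi}[T^{\pi'}V^\pi-V^\pi]$. Consider consecutive CVI policies with $A\ge0$. For the ordinary return and advantage, Theorem 4 of Zhu and Matsubara (2020) and its refinement by Zhu, Kitamura and Matsubara (2021a) state that a mixture gains at least
$$\frac{(1-\gamma)^3A^2}{16\gamma C_k}\qquad\text{and}\qquad\frac{(1-\gamma)^3A^2}{4\gamma}\max\Big\{\frac1{1-e^{-2C_k}},\frac1{4C_k}\Big\},\tag{2}$$
respectively. Here $C_k=\beta\sum_{j<k}\alpha^j\gamma^{k-1-j}$, and $\alpha,\beta$ are the CVI parameters defined next. As in the second paper, we take the advantage under $d^\pi$. Eq. (2) is used only for comparison.

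## Proposed Method

We define the iteration, bound its value error by the size of the current update, and then state the main theorem and the algorithm.

### Entropy-regularized RL with Partial Updates

Let $\sigma\ge0$ weight the KL penalty to the current policy, with $\tau+\sigma>0$. Set $\beta=1/(\tau+\sigma)$ and $\alpha=\sigma/(\tau+\sigma)$. Thus $\alpha$ is the exponent of the current policy in the update, as in CVI. (Zhu and Matsubara print the complementary fraction.) Given $V_0$ and $\zeta\in(0,1]$, iterate
$$\begin{aligned}
&Q_k=r+\gamma PV_k, &&\hat\pi_k=\pi_k^{\alpha}\pi_0^{1-\alpha}e^{\beta(Q_k-\hat V_k)},\\
&\pi_{k+1}=(1-\zeta)\pi_k+\zeta\hat\pi_k,\qquad &&T^{\pi_k}V_k\le V_{k+1}\le T^{\pi_{k+1}}V_k.
\end{aligned}\tag{3}$$
Here $\hat V_k(s)$ normalizes $\hat\pi_k$, which maximizes $T^\pi V_k-\sigma\mathrm{KL}(\pi\|\pi_k)$. Any measurable $V_{k+1}$ in the stated interval is allowed.

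With $\zeta=1$, the choice $V_{k+1}=\hat V_k$ is CVI. The choice $V_{k+1}=T^{\pi_{k+1}}V_k$ is natural policy gradient with one-step evaluation. Both are admissible by Eq. (6) in the appendix.

We consider two parameter conditions:
$$\textbf{(I)}\quad \zeta=1,\quad\alpha>\sqrt\gamma,\quad\beta\le10^{-4}(\alpha-\sqrt\gamma)^2;\qquad\qquad\textbf{(II)}\quad\zeta\le\frac{10^{-4}(1-\gamma)^3}{\beta+1-\gamma}.$$
Condition (II) can be met for every $\alpha\in[0,1]$ and $\beta>0$. We call $V_0$ *admissible* if
$$\|V_0\|_\infty\le H\qquad\text{and}\qquad\varepsilon:=\|T^{\pi_0}V_0-V_0\|_\infty\le\zeta.$$
The choice $V_0=V^{\pi_0}$ has $\varepsilon=0$. Under (I), the usual choice $V_0=0$ is admissible.

### Bounding the Value Error by the Current Policy Update

Let $h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$ be the Hellinger distance between action distributions. Let $\mathrm{sd}_\mu$ denote standard deviation over actions drawn from $\mu$. Define the functions of the state
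$$\Delta_k=V_{k+1}-V_k,\qquad\xi_k=\frac{h(\pi_k,\hat\pi_k)}{\beta},\qquad g_k=\frac{\mathrm{KL}(\pi_k\|\hat\pi_k)+\mathrm{KL}(\hat\pi_k\|\pi_k)}{\beta}.$$

**Lemma 2.** *Assume (I) or (II), let $V_0$ be admissible, and put $c=1/2000$. There are constants $m>0$ and $0<\kappa\le1-\sqrt\gamma$ with $\beta mH\max(1,\zeta H)\le1/700$ such that, for all $k$:*

- *(a) $|\Delta_k|\le m$ and $\zeta g_k\le m$;*
- *(b) $m\zeta g_k\le c\kappa^2\xi_k^2$;*
- *(c) $m\,h(\pi_k,\pi_{k+1})\le c\kappa^2\xi_k$;*
- *(d) $(\sqrt\gamma+\kappa)\,\xi_k\le\xi_{k+1}+\mathrm{sd}_{\pi_{k+1}}(\gamma P\Delta_k)$.*

*Proof.* See the appendix.

The bounds in Eq. (2) use regularization to show that updates are small. Part (d) is a lower bound. Apart from the effect of changing values, updates shrink more slowly than $\sqrt\gamma$ per step. By Eq. (1), old value errors shrink at least that fast in $L^2(d^\pi)$. This leads to the next lemma, in which $\pi_{k,t}=(1-t)\pi_k+t\hat\pi_k$.

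**Lemma 3.** *Under the assumptions of Lemma 2, for every $K\ge0$, every $s_0$ and every $t\in[0,\zeta]$,*
$$\Big|\mathbb E_{d^{\pi_K}}\big[(\hat\pi_K-\pi_K)\,\gamma P(V^{\pi_{K,t}}-V_K)\big]\Big|\le\frac\beta3\,\mathbb E_{d^{\pi_K}}[\xi_K^2]+24\beta H\gamma^K\varepsilon^2.$$

*Proof.* See the appendix.

### Unconditional Lower Bound on Policy Improvement

Let $A_k=\mathbb E_{d^{\pi_k}}[T^{\hat\pi_k}V^{\pi_k}-V^{\pi_k}]$ be the true expected advantage of the proposal.

**Theorem 4.** *Suppose that [1] the policies follow Eq. (3), [2] condition (I) or (II) holds, and [3] $V_0$ is admissible. Put $R_k=36\beta\gamma^k\varepsilon^2/(1-\gamma)$. Then, for every MDP, starting state, $k\ge0$ and $t\in[0,\zeta]$,*
$$A_k\ge-R_k,\qquad J(\pi_{k,t})-J(\pi_k)\ge t\Big(\tfrac12\max(A_k,0)-R_k\Big).\tag{4}$$
*Moreover, $V^{\pi_k}\to V^*$ pointwise. In particular, if $V_0=V^{\pi_0}$, then*
$$A_k\ge0,\qquad J(\pi_{k+1})-J(\pi_k)\ge\frac\zeta2A_k,\qquad V^{\pi_0}\le V^{\pi_1}\le V^{\pi_2}\le\cdots\ \text{ at every state}.$$

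*Proof.* See the appendix.

**Remark.** The direct comparison with Eq. (2) is at $\tau=0$, where the objectives coincide. Under (I) and for $k\ge H$, we have $C_k\ge\beta H/2$, and (F3) below gives $A_k\le4\beta H^2$. Both expressions in Eq. (2) are then at most $2(1-\gamma)^2A_k/\gamma$, against $A_k/2-R_k$ in Eq. (4).

Suppose also that $\varepsilon=0$. Under either condition $\sum_kA_k\le4/\zeta$, so $A_k\to0$ and the linear bound exceeds the quadratic ones by an unbounded factor. The proof also gives $J(\pi_{k+1})-J(\pi_k)\le2\zeta A_k$. Our bound is therefore within a factor of four of the true gain in every MDP.

For $\tau>0$, Theorem 4 concerns the regularized return, which is the objective the iteration optimizes. The ordinary return lies in $[J,J+\tau\log|\mathcal A|]$. When $\varepsilon=0$, it never falls more than $\tau\log|\mathcal A|$ below an earlier value.

### Algorithm for Ensuring Monotonic Improvement

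1. **Coefficient.** Take $\zeta=1$ if (I) permits it. Otherwise take the largest $\zeta$ allowed by (II).
2. **Initialization.** Take $V_0=V^{\pi_0}$. Alternatively, take $V_0=(T^{\pi_0})^n0$ with $\gamma^n\le\zeta$, which gives $\varepsilon\le\gamma^n$.
3. **Policy and value updates.** Repeat Eq. (3) and deploy every $\pi_k$.

The algorithm estimates no advantage or state distribution and rejects no update. Summing Eq. (4) bounds the total oscillation over the infinite run:
$$\sum_{k\ge0}\max\{J(\pi_k)-J(\pi_{k+1}),0\}\le36\,\zeta\beta H^2\varepsilon^2\le0.0036\,\varepsilon^2.\tag{5}$$

## Analytical Examples

The next theorem shows what happens when the hypotheses are relaxed. All its examples are finite MDPs with two actions.

**Theorem 5.**

*(a) Let $\gamma\ge1/2$ and $\alpha>0$, and suppose that $\alpha<\sqrt\gamma$ or $\beta\ge10(1-\gamma)^2$. There are an MDP and an index $K$ for which CVI started at $V^{\pi_0}$ has $A_K,A_{K+1},A_{K+2}<0$. Its return strictly decreases along the whole polygonal path $\pi_K,\pi_{K+1},\pi_{K+2},\pi_{K+3}$.*

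*(b) Let $\gamma\ge3/4$, assume (I), and let $\varepsilon\in(0,1]$. There is an MDP in which $V_0=0$ has residual $\varepsilon$ and CVI satisfies $J(\pi_L)\le J(\pi_0)-\beta H^2\varepsilon^2/500$ for some $L$.*

*(c) Let $\tau=0$, replace $\hat\pi_k$ by the greedy policy for $Q_k$ with ties split evenly, and take $V_{k+1}=T^{\pi_{k+1}}V_k$ and $V_0=V^{\pi_0}$. For every $\gamma$ and every constant $\zeta\in(0,1]$, some update lowers the return in some MDP.*

*Proof.* See the appendix.

Part (a) and Theorem 4 identify $\sqrt\gamma$ as the critical value of $\alpha$. Above it, a small enough $\beta$ makes CVI monotone in every MDP. Below it, no $\beta$ does. For $\gamma\ge1/2$ and $\alpha\ge\gamma^{1/4}$ we have $\alpha-\sqrt\gamma\ge(1-\gamma)/5$, so the threshold for $\beta$ is of order $(1-\gamma)^2$.

In part (a), every mixture of $\pi_{K+2},\pi_{K+3}$ is worse than every mixture of $\pi_K,\pi_{K+1}$. Interpolating only at deployment therefore cannot restore monotonicity. Part (b) shows that Eq. (5) is tight up to a constant under (I). Part (c) shows that small mixture steps do not suffice without regularization.

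## Discussion and Conclusion

We have replaced a conditional quadratic improvement bound by a linear bound that needs no sign assumption. It holds at all states and for the deployed sequence, with constants independent of the numbers of states and actions.

Several questions remain. We have not optimized the constants, and we do not claim that the coefficient in (II) has the best order. The threshold for $\beta$ is undetermined at $\alpha=\sqrt\gamma$ and when $\alpha-\sqrt\gamma$ is much smaller than $1-\gamma$. Sampling and approximation errors after initialization are not covered.

## Appendix

### Auxiliary Facts

Let $\mu,\nu$ be action distributions, $h=h(\mu,\nu)\le\sqrt2$, and $\operatorname{osc}f=\max_af-\min_af$. We use the standard facts that $h^2$ is jointly convex and $h^2\le\mathrm{KL}(\mu\|\nu)$.

**(F1)** $|\nu f-\mu f|\le2h\,\mathrm{sd}_\mu f+h^2\operatorname{osc}f$ and $\mathrm{sd}_\nu f\le\mathrm{sd}_\mu f+h\operatorname{osc}f$.

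Center $f$ so that $\mu f=0$ and $|f|\le\operatorname{osc}f$. For the first bound, write $\nu-\mu=2\sqrt\mu(\sqrt\nu-\sqrt\mu)+(\sqrt\nu-\sqrt\mu)^2$ and use Cauchy–Schwarz. The second is the triangle inequality for $\|\sqrt\nu f\|_2$.

**(F2)** If $|f|\le m$, then $(\mu f)^2+\frac12\mathrm{Var}_\mu f\le\nu(f^2)+9m^2h^2$.

Since $\mathrm{sd}_\mu(f^2)\le2m\,\mathrm{sd}_\mu f$, (F1) gives
$$\mu(f^2)-\nu(f^2)\le4mh\,\mathrm{sd}_\mu f+m^2h^2\le\tfrac12\mathrm{Var}_\mu f+9m^2h^2.$$

**(F3)** Let $f=\log(\nu/\mu)$ satisfy $\operatorname{osc}f\le\theta$. With moments taken under either $\mu$ or $\nu$,
$$\tfrac12e^{-\theta/2}\,\mathrm{sd}f\le h\le\tfrac12e^{\theta/2}\,\mathrm{sd}f,\qquad(\nu-\mu)f\le\min\{e^\theta\,\mathrm{Var}f,\ (4+\theta)h^2\}.$$

By symmetry it suffices to use $\mu$. As $|f|\le\theta$, we have $h^2=\mu[(e^{f/2}-1)^2]\ge e^{-\theta}\mu(f^2)/4$. For $u\in[0,1]$, the distribution $\mu_u\propto\mu e^{uf}$ is at most $e^\theta\mu$, so $\mathrm{Var}_{\mu_u}f\le e^\theta\mathrm{Var}_\mu f$. Integrating $\|\partial_u\sqrt{\mu_u}\|_2=\frac12\mathrm{sd}_{\mu_u}f$ and $\partial_u(\mu_uf)=\mathrm{Var}_{\mu_u}f$ gives two of the upper bounds. The last follows from $(e^f-1)f=(e^{f/2}-1)^2f\coth(f/4)$ and $f\coth(f/4)\le4+|f|$.

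**Identities for the iteration.** Put $\ell_k=\log(\pi_k/\pi_0)$ and
$$X_k=\beta^{-1}\log(\hat\pi_k/\pi_k)=Q_k-\tau\ell_k-\hat V_k,\qquad p_k=-\pi_kX_k,\qquad q_k=\hat\pi_kX_k.$$
Then $\beta p_k$ and $\beta q_k$ are the two KL divergences in $g_k$. Hence $g_k=p_k+q_k$ and $p_k\ge\beta\xi_k^2$.

For any policy $\mu$ we have $T^\mu V_k=\hat V_k+\mu X_k-\tau\mathrm{KL}(\mu\|\pi_k)$. Thus
$$\phi_k(t):=T^{\pi_{k,t}}V_k-T^{\pi_k}V_k=tg_k-\tau\mathrm{KL}(\pi_{k,t}\|\pi_k).$$
Convexity of KL and $\tau\beta=1-\alpha$ give
$$T^{\pi_k}V_k=\hat V_k-p_k,\qquad\phi_k(1)=p_k+\alpha q_k,\qquad t\phi_k(1)\le\phi_k(t)\le tg_k.\tag{6}$$

Let $\delta_k=T^{\pi_k}V_k-V_k$ and $\omega_k=V_{k+1}-T^{\pi_k}V_k\in[0,\phi_k(\zeta)]$. Then
$$\Delta_k=\delta_k+\omega_k,\qquad\delta_{k+1}=\gamma P^{\pi_{k+1}}\Delta_k+\phi_k(\zeta)-\omega_k,\tag{7}$$
and therefore
$$0\le\Delta_0-\delta_0\le\zeta g_0,\qquad0\le\Delta_{k+1}-\gamma P^{\pi_{k+1}}\Delta_k\le\zeta(g_k+g_{k+1}).\tag{8}$$

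**Uniform bounds.** Let $V_0$ be admissible. Eq. (7) gives $\Delta_k\ge\delta_k\ge-\gamma^k\varepsilon$. Together with $V_{k+1}\le\max_aQ_k$, this yields $-2H\le V_k\le H$ and $\operatorname{osc}Q_k\le3H$.

We also have $\tau\operatorname{osc}\ell_k\le3H$, by induction. If this holds for $\pi_k$, the corresponding quantity for $\hat\pi_k$ is at most $3H\alpha+3H\tau\beta=3H$. Mixing preserves a common bound on ratios of action probabilities, so it holds for $\pi_{k+1}$. Consequently
$$g_k\le\operatorname{osc}X_k\le6H,\tag{9}$$
and (F3) applies to $\pi_k,\hat\pi_k$ with $\theta=6\beta H$.

### Proof of Lemma 2

**Condition (I).** Put $\kappa_0=\alpha-\sqrt\gamma$, $\kappa=0.95\kappa_0$ and $m=1.01$. Since $\kappa_0\le1-\sqrt\gamma\le1/H$, we have $\beta H^2\le10^{-4}$ and $\theta\le6\cdot10^{-4}\kappa_0$. This gives the required bound on $\beta mH^2$.

Parts (b) and (c) follow from $g_k\le(4+\theta)\beta\xi_k^2$, $h(\pi_k,\pi_{k+1})=\beta\xi_k$ and
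$$m(4+\theta)\beta\le4.1\cdot10^{-4}\kappa_0^2\le c\kappa^2.$$

For (d), note that $\ell_{k+1}-\ell_k=\beta X_k$. Hence $X_{k+1}-\alpha X_k-\gamma P\Delta_k$ does not depend on the action. Using (F3) twice,
$$\alpha\xi_k\le\tfrac12e^{\theta/2}\,\mathrm{sd}_{\pi_{k+1}}(\alpha X_k)\le e^\theta\big(\xi_{k+1}+\mathrm{sd}_{\pi_{k+1}}(\gamma P\Delta_k)\big).$$
This proves (d), because $\alpha e^{-\theta}\ge\alpha-\theta\ge\sqrt\gamma+\kappa$.

For (a), (F3) and Eq. (9) give $g_k\le2\beta\mathrm{Var}_\mu X_k\le18\beta H^2\le1$ for $\mu\in\{\pi_k,\pi_{k+1}\}$. It remains to bound $\Delta_k$. Define
$$Y_k=V_k-(1-\alpha)\sum_{j<k}\alpha^{k-1-j}V_j,\qquad Z_k=\alpha^kr+\gamma PY_k,$$
$$U_k=Q_k-\tau\ell_k-V_{k+1}=X_k+p_k-\omega_k.$$
Then $|Y_k|\le3H$, and
$$Y_{k+1}=\alpha Y_k+\Delta_k,\qquad Z_{k+1}=\alpha Z_k+\gamma P\Delta_k,$$
$$U_{k+1}=\alpha U_k+\gamma P\Delta_k-\Delta_{k+1}+(1-\alpha)(p_k-\omega_k).$$
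Thus $\eta_k=U_k-Z_k+Y_{k+1}$ satisfies $\eta_0=-(1-\alpha)V_0$ and $\eta_{k+1}=\alpha\eta_k+(1-\alpha)(p_k-\omega_k)$. It does not depend on the action. Also $|\eta_k|\le1$, since $(1-\alpha)H\le1$ and $|p_k-\omega_k|\le g_k\le1$.

Let $\mu\in\{\pi_k,\pi_{k+1}\}$. Then $\mu U_k\in\{-\omega_k,\,g_k-\omega_k\}$, so $|\mu Z_k-Y_{k+1}|\le2$. Jensen's inequality gives $Z_k^2\le H+\gamma P(Y_k^2)$. With $\Phi_k=13H^2-Y_k^2\in[0,13H^2]$, we obtain
$$\frac{g_k}{2\beta}\le\mathrm{Var}_\mu Z_k\le H+\gamma P^\mu(Y_k^2)-Y_{k+1}^2+12H=\Phi_{k+1}-\gamma P^\mu\Phi_k.$$
In particular $|\Delta_0|\le\varepsilon+2\beta\Phi_1$. Now apply the display with $\mu=\pi_{k+1}$ to both $g_k$ and $g_{k+1}$ in Eq. (8). Induction gives
$$|\Delta_k|\le\varepsilon+2\beta(\Phi_k+\Phi_{k+1})\le1+52\beta H^2\le m.$$

**Condition (II).** The condition reads $\zeta H^2(1+\beta H)\le10^{-4}$. Put $m=13\zeta H^2$ and $\kappa=1/(4H)$. Then $\zeta H\le1$, $\beta mH\le1/700$ and $\sqrt\zeta\le1/(100H)$.

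Eqs. (8) and (9) give $|\Delta_k|\le\varepsilon+12\zeta H^2\le m$ and $\zeta g_k\le m$, which is (a). Since $c\kappa^2=1/(32000H^2)$, parts (b) and (c) follow from
$$m\zeta g_k\le6\beta m\,\zeta(1+\beta H)\,\xi_k^2\le\frac{\xi_k^2}{10^6H^3},\qquad m\,h(\pi_k,\pi_{k+1})\le\beta m\sqrt\zeta\,\xi_k\le\frac{\xi_k}{70000H^2}.$$
The first uses (F3), and the second uses convexity of $h^2$.

For (d), let $\nu\propto\pi_{k+1}^\alpha\pi_0^{1-\alpha}e^{\beta Q_k}$. Then $\nu=\hat\pi_k\psi$, where $\psi\propto(1-\zeta+\zeta e^{\beta X_k})^\alpha$ is nondecreasing in $X_k$ and $\hat\pi_k\psi=1$. Oppositely ordered functions have nonpositive covariance, so
$$\sum_a\sqrt{\pi_k\nu}=\hat\pi_k\big[e^{-\beta X_k/2}\sqrt\psi\big]\le\hat\pi_k\big[e^{-\beta X_k/2}\big]\,\hat\pi_k\big[\sqrt\psi\big]\le\sum_a\sqrt{\pi_k\hat\pi_k}.$$
Hence $h(\pi_k,\nu)\ge\beta\xi_k$.

Next, $\nu\propto\hat\pi_{k+1}e^{-\beta\gamma P\Delta_k}$, and the exponent has oscillation at most $2\beta m\le1$. By (F3) and (F1),
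$$h(\hat\pi_{k+1},\nu)\le\beta\,\mathrm{sd}_{\hat\pi_{k+1}}(\gamma P\Delta_k)\le\beta\big(\mathrm{sd}_{\pi_{k+1}}(\gamma P\Delta_k)+2\beta m\,\xi_{k+1}\big).$$
The triangle inequality along $\pi_k,\pi_{k+1},\hat\pi_{k+1},\nu$ now gives
$$(1-\sqrt\zeta)\,\xi_k\le(1+2\beta m)\,\xi_{k+1}+\mathrm{sd}_{\pi_{k+1}}(\gamma P\Delta_k).$$
Finally, $(1-\sqrt\zeta)/(1+2\beta m)\ge1-1/(4H)\ge\sqrt\gamma+\kappa$. ∎

### Proof of Lemma 3

Fix $K$ and $s_0$. We measure all iterations in the single norm $\|\cdot\|$ of $L^2(d)$, where $d=d^{\pi_K}$. For bounded $v$, Jensen's inequality and Eq. (1) give
$$\|\gamma P^{\pi_K}v\|^2+\|\mathrm{sd}_{\pi_K}(\gamma Pv)\|^2=\mathbb E_d\,\pi_K[(\gamma Pv)^2]\le\gamma\|v\|^2.\tag{10}$$
Put
$$E=\gamma^{K/2}\varepsilon,\qquad x_k=\|\xi_k\|,\qquad y_k=\|\mathrm{sd}_{\pi_{k+1}}(\gamma P\Delta_k)\|,\qquad n_k=\|h(\pi_k,\pi_K)\|.$$
For a sequence $a$, define $|a|_*^2=\sum_{k<K}\gamma^{K-1-k}a_k^2$. Shifting the index gives
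$$\sum_{k<K}\gamma^{K-1-k}a_{k+1}^2\le a_K^2+\gamma|a|_*^2.\tag{11}$$
Write $S=|x|_*$ and $x=x_K$.

**Step 1: distance to past policies.** Lemma 2(c) gives $mn_k\le mn_{k+1}+c\kappa^2x_k$. Since $n_K=0$, Eq. (11) yields $(1-\sqrt\gamma)\,m|n|_*\le c\kappa^2S$. Hence $m|n|_*\le c\kappa S$.

**Step 2: value increments.** If $\Delta=a+b$ with $b\ge0$ and $|\Delta|\le m$, then $\Delta^2\le a^2+2mb$. Apply this to Eq. (8) and use Lemma 2(b). Then apply (F2) with $\mu=\pi_{k+1}$, $\nu=\pi_K$ and $f=\gamma P\Delta_k$, followed by Eq. (10). This gives
$$\|\Delta_{k+1}\|^2+\tfrac12y_k^2\le\gamma\|\Delta_k\|^2+9m^2n_{k+1}^2+2c\kappa^2(x_k^2+x_{k+1}^2).$$
Similarly, $\|\Delta_0\|^2\le\varepsilon^2+2c\kappa^2x_0^2$. Multiply the display by $\gamma^{K-1-k}$ and sum over $k<K$. By Eq. (11), Step 1 and $4c+9c^2\le\frac92c$,
$$\|\Delta_K\|^2+\tfrac12|y|_*^2\le E^2+2c\kappa^2x^2+\tfrac92c\kappa^2S^2.\tag{12}$$

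**Step 3: past updates are controlled by the present one.** Let $\rho=\sqrt\gamma+\kappa\le1$. Lemma 2(d) and Eqs. (11) and (12) give
$$\rho S\le\sqrt{x^2+\gamma S^2}+\sqrt2E+2\sqrt c\,\kappa x+3\sqrt c\,\kappa S.$$

If $4x^2\ge\kappa\rho S^2$, then $\kappa^2S^2\le4x^2/H$, because $\kappa/\rho\le1-\sqrt\gamma\le1/H$.

Otherwise $x\le S/2$ and $\sqrt{x^2+\gamma S^2}\le(\sqrt\gamma+\kappa/2)S$. The display then gives $(\frac12-4\sqrt c)\kappa S\le\sqrt2E$, so $\kappa^2S^2\le12E^2$.

In both cases Eq. (12) yields $H\|\Delta_K\|^2\le20c\,x^2+(1+54c)HE^2$. Therefore
$$\sqrt H\,\|\Delta_K\|\le0.1\,x+1.02\sqrt H\,E.\tag{13}$$

**Step 4: the value error.** Let $u=V^{\pi_{K,t}}-V_K$ and $D=(\hat\pi_K-\pi_K)\gamma Pu$. The Bellman equation reads
$$u=\gamma P^{\pi_{K,t}}u+\Delta_K+\phi_K(t)-\omega_K.$$
Here $|\phi_K(t)-\omega_K|\le\zeta g_K\le m$, so $|u|\le2mH$. By (F1) and $\beta\xi_K\le\sqrt2$,
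$$|D|\le2\beta\xi_K\,\mathrm{sd}_{\pi_K}(\gamma Pu)+4mH\beta^2\xi_K^2\le10\beta mH\,\xi_K.\tag{14}$$
Thus $t|D|\le\xi_K/(70H)$. Also $\zeta g_K\le\sqrt{m\zeta g_K}\le\sqrt c\,\xi_K/H$. It follows that
$$F:=u-\gamma P^{\pi_K}u=\Delta_K+\phi_K(t)-\omega_K+tD$$
satisfies $|F|\le|\Delta_K|+0.04\,\xi_K/H$. By Eq. (10) and maximization over $\|u\|$,
$$\|\mathrm{sd}_{\pi_K}(\gamma Pu)\|^2\le\gamma\|u\|^2-(\|u\|-\|F\|)^2\le\gamma H\|F\|^2.$$
With Eq. (13), this gives $\|\mathrm{sd}_{\pi_K}(\gamma Pu)\|\le0.14\,x+1.02\sqrt H\,E$. The first inequality of Eq. (14) and Cauchy–Schwarz now yield
$$\mathbb E_d|D|\le\beta\big(0.286\,x^2+2.04\,x\sqrt H\,E\big)\le\tfrac13\beta x^2+24\beta HE^2,$$
where we used $2.04ab\le0.045a^2+24b^2$. ∎

### Proof of Theorem 4

**Improvement.** Let $d=d^{\pi_k}$ and $G=\mathbb E_d\phi_k(1)$. By Eq. (6), $G\ge\mathbb E_dp_k\ge\beta\,\mathbb E_d\xi_k^2$. Define
$$e(t)=\mathbb E_d\big[(\hat\pi_k-\pi_k)\gamma P(V^{\pi_{k,t}}-V_k)\big].$$
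Lemma 3 gives $|e(t)|\le\frac13G+\frac23R_k$ for $t\in[0,\zeta]$. By definition $A_k=G+e(0)$, so
$$A_k\ge-R_k,\qquad\max(A_k,0)\le\tfrac43G+\tfrac23R_k.$$
Lemma 1 with $\pi=\pi_k$ and $v=V^{\pi_{k,t}}$ gives
$$J(\pi_{k,t})-J(\pi_k)=\mathbb E_d[T^{\pi_{k,t}}v-T^{\pi_k}v]=\mathbb E_d\phi_k(t)+t\,e(t)\ge\tfrac23t\,(G-R_k).$$
Eq. (4) follows. The iterates do not depend on $s_0$, so the conclusion holds at all states simultaneously.

If $\tau=\varepsilon=0$, then $\mathbb E_d\phi_k(t)=tG$ and $A_k\ge\frac23G$. The gain is then at most $\frac43tG\le2tA_k$, as claimed in the Remark.

**Convergence.** The $V_k$ are uniformly bounded and $\Delta_k\ge\delta_k\ge-\gamma^k\varepsilon$. Hence $V_k$ has a pointwise limit $V_\infty$, and $\Delta_k,\delta_k\to0$. Eq. (7) and bounded convergence give $\phi_k(\zeta)\to0$. By Eq. (6), $p_k\to0$ and $\hat V_k\to V_\infty$.

We claim that $\lim_kX_k\le0$. If $\tau>0$, the bound on $\operatorname{osc}\ell_k$ keeps $\pi_k$ away from zero, so $p_k\to0$ forces $X_k\to0$. If $\tau=0$, then $X_k=Q_k-\hat V_k$ converges. A positive limit at some $(s,a)$ would eventually keep $\pi_{k+1}/\pi_k=1-\zeta+\zeta e^{\beta X_k}$ above a constant greater than one, which is impossible.

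For every policy $\mu$ we have $T^\mu V_k\le\hat V_k+\mu X_k$. In the limit, $T^\mu V_\infty\le V_\infty$, so $V^*\le V_\infty$. On the other hand, $\delta_k\ge-\gamma^k\varepsilon$ gives $V^{\pi_k}\ge V_k-\gamma^k\varepsilon H$. Hence $V^{\pi_k}\to V^*$. ∎

### Proof of Theorem 5

**Part (a).** The MDP has a starting state $o$ and a second decision state $z$. At all other states the two actions are identical.

- At $z$, action $\pm$ pays $\pm D/H$ and enters an absorbing state that pays the same amount forever. Here $0<D\le H$, and the action values are $\pm D$.
- At $o$, action $i\in\{1,2\}$ enters, with probability $w_i\gamma^{-L_i}$, a corridor that reaches $z$ at time $L_i$. Otherwise it enters an absorbing sink.

All other rewards are zero. Thus $V_0=V^{\pi_0}$ vanishes outside the two rewarding absorbing states.

Let $B_k=\beta D\sum_{j<k}\alpha^j$, $W_k=\log\cosh B_k$ and $v_k=V_k(z)$, all taken to be zero for $k\le0$. The CVI update gives $\pi_k(\pm|z)\propto e^{\pm B_k}$ and
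$$\beta v_k=W_k-\alpha W_{k-1},\qquad g_k(z)=\alpha^kD(\tanh B_{k+1}-\tanh B_k)\le4\beta\alpha^{2k}D^2e^{-2B_k}.$$
For $K$ and $1\le L_1\le K$ to be chosen, set
$$L_2=K+3,\qquad w_2=\gamma^{K+3},\qquad w_1=\frac{w_2}{2+W_{K+3-L_1}}.$$
Action 2 is the better one, but its value reaches $o$ later. Indeed, $Q_k(o,i)=w_iv_{k+1-L_i}$, so $Q_k(o,2)=0$ for $k\le K+2$.

For $k\le K+3$, the log-odds of $\mu_k=\pi_k(1|o)$ therefore equal $w_1W_{k-L_1}\in[0,1]$. The logistic function has slope at least $1/6$ on $[0,1]$. For $k\le K+2$ we get $\mu_k\ge\frac12$ and
$$\mu_{k+1}-\mu_k\ge\tfrac16w_1(W_{k+1-L_1}-W_{k-L_1}).$$

On the segment $\pi_{k,t}$, write $\mu(t)=\pi_{k,t}(1|o)$ and $F(t)=V^{\pi_{k,t}}(z)$. Then $F(t)=v_k+\delta_k(z)+\phi_k(t)(z)\ge v_k$ and $F'(t)\le g_k(z)$. Moreover,
$$V^{\pi_{k,t}}(o)=\big[\mu(t)w_1+(1-\mu(t))w_2\big]F(t)-\tau\mathrm{KL}(\pi_{k,t}\|\pi_0)(o).$$
The KL divergence is nondecreasing in $t$. The derivative of the value is thus at most
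$$-(\mu_{k+1}-\mu_k)(w_2-w_1)v_k+w_2\,g_k(z).$$
The same expression bounds $HA_k$, its two terms bounding the contributions of $o$ and $z$. Since $w_1\le w_2/2$, it suffices to show, for $k=K,K+1,K+2$, that
$$w_1(W_{k+1-L_1}-W_{k-L_1})\,v_k>48\beta\alpha^{2k}D^2e^{-2B_k}.\tag{15}$$

*Case $0<\alpha<\sqrt\gamma$.* Take $D=1$ and $L_1=K$. Since $v_k\ge v_1>0$, the left side of Eq. (15) is at least a positive constant times $\gamma^K$. The right side is at most $48\beta\alpha^{2K}$. Any large enough $K$ works.

*Case $\alpha\ge\sqrt\gamma$ and $\beta H^2\ge10$.* Take $L_1=1$ and $K=\lceil H\rceil\ge2$, and choose $D$ so that $B_K=6$. Then $D\le H$, because $\beta\sum_{j<K}\alpha^j\ge\beta H(1-e^{-1})\ge6/H$.

Concavity of $k\mapsto B_k$ on $k\ge0$ gives $B_{K-1}\ge3$ and $W_{K+2}\le B_{K+2}\le12$. Also $\gamma^{K+3}\ge\gamma^{H+4}\ge1/64$, so $w_1\ge1/896$. Finally,
$$\beta v_k\ge W_k-W_{k-1}\ge\beta\alpha^{k-1}D\tanh3.$$
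Eq. (15) follows from $\tanh^2(3)/896>10^{-3}>48e^{-12}$.

**Part (b).** Let $L=\lfloor H/4\rfloor\ge H/8$, so that $\gamma^L\ge3/4$. At the starting state $o$, action $\pm$ begins a deterministic path that pays $\pm\varepsilon$ at times $0,\dots,L-1$ and $\mp\varepsilon$ afterwards. Later actions have no effect. The residual of $V_0=0$ is $\varepsilon$, and the true action values at $o$ are $\mp\varepsilon H(2\gamma^L-1)$.

CVI gives $\pi_L(\pm|o)\propto e^{\pm u}$ with
$$u=\beta\varepsilon\sum_{k<L}\alpha^{L-1-k}\sum_{i\le k}\gamma^i\in\big[\tfrac38\beta\varepsilon L^2,\ 1\big].$$
Since $\tanh u\ge\frac34u$ on $[0,1]$,
$$J(\pi_0)-J(\pi_L)\ge\tfrac\varepsilon2\tanh u\ge\tfrac9{4096}\beta H^2\varepsilon^2\ge\beta H^2\varepsilon^2/500.$$

**Part (c).** Use the MDP of part (a) with $D=1$, $L_1=K$ and $w_1=w_2/2$. Then $V^{\pi_k}(z)=v_k=1-(1-\zeta)^k$. The policy at $o$ is uniform through iteration $K$, and $\mu_{K+1}=(1+\zeta)/2$. Hence
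$$V^{\pi_{K+1}}(o)-V^{\pi_K}(o)\le\zeta w_2\big[(1-\zeta)^K-v_K/4\big],$$
which is negative once $(1-\zeta)^K<1/5$. ∎
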